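\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{{\mathbb A}}
\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\bi}{{\bf i}}
\newcommand{\bj}{{\bf j}}
\newcommand{\bk}{{\bf k}}
\newcommand{\e}{{\bf e}}
\newcommand{\X}{{\mathsf X}}
\newcommand{\W}{{\mathsf W}}
\newcommand{\V}{{\mathsf V}}
\newcommand{\E}{{\mathsf E}}
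\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\title[Hypercomplex LMS algorithms]{Convergence, Polynomial Growth and Divergence of Hypercomplex Least Mean Square Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the bicomplex and multicomplex Least Mean Square (LMS) algorithms of Alpay, Diki and Vajiac to every finite-dimensional real algebra with unit, and we determine which of them converge. The classification covers filters with at least three weights and all bilinear learning rules that reduce to the Widrow--Hoff rule on real inputs. Either the rule diverges exponentially on a periodic input for every step size, or, below an explicit critical step size, it converges on all persistently exciting inputs. In the second case its worst amplification of the weight error in $N$ steps has exact order $N^{(r-1)/2}$, where $r$ is the nilpotency index of a Jacobson radical. In particular, the first bicomplex algorithm converges, while the second one diverges for every step size.
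\end{abstract}

\maketitle

\section{Introduction}

We determine the stability of Least Mean Square (LMS) learning rules over hypercomplex algebras. The real algorithm is due to Widrow and Hoff~\cite{WH} and the complex one to Widrow, McCool and Ball~\cite{WMcB}. Alpay, Diki and Vajiac~\cite[Theorems 3.2, 3.6 and 4.9]{ADV} used bicomplex gradient operators to derive the two bicomplex (BLMS) rules
\begin{equation}\label{ADVrules}
\W_{\ell+1}=\W_\ell+2\mu\E_\ell\X_\ell^*,\qquad
\W_{\ell+1}=\W_\ell+2\mu\E_\ell\overline{\X_\ell},
\end{equation}
together with a multicomplex (MLMS) version of the first. They do not study convergence, and they propose the hyperbolic and quaternionic settings for further work.

Convergence has been studied for particular algebras. After the quaternion algorithm of Took and Mandic~\cite{TM}, families of quaternionic rules were analysed in the mean and in the mean square in~\cite{JM,AN}, and quaternions were compared with tessarines by simulation in~\cite{OCSU}. The closest general results we know concern Clifford algebras. Hitzer~\cite{Hitzer} treats $Cl_{p,q}$ with its principal involution and obtains a step size condition from a first-order expansion of the error, and Lopes and Lopes~\cite{LL} give a mean-square analysis for subalgebras of a geometric algebra.

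In this paper the algebra is arbitrary: it need not be commutative, associative or semisimple. We give a necessary and sufficient condition for convergence, the critical step size, and the exact order of the worst-case growth of the weight error (Theorem~\ref{main}). Between the bounded rules and the exponentially divergent ones there is a third class, with growth $N^{1/2},N,N^{3/2},\dots$, which includes the LMS algorithm over dual quaternions. The second rule in~\eqref{ADVrules} and the original rule of~\cite{TM} diverge for every step size. The condition cannot be found by an analysis in the mean, as Example~\ref{hidden} shows.

The energy inequality for LMS and its use under persistent excitation are classical; see~\cite{AJ}. Examples of matrix products with non-integer growth exponents are known from~\cite{GZ,PJ,VM}. The general bound for block triangular products (see~\cite[Section 3]{VM}) gives only $O(N^{r-1})$ here. Our lower bounds use Kato's adiabatic transport~\cite{Kato}, in a discrete form of the expansion for contracting evolutions in~\cite{AFGG}, together with Burnside's trace argument and the standard passage to a harmonic cocycle. That stability forces an inner product is in the spirit of the Blaschke--Kakutani theorem; see~\cite{IMN}.

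Section~\ref{sec:grad} introduces the gradient operators and the positivity condition. Section~\ref{sec:LMS} states the main theorems, and Section~\ref{sec:ex} applies them to bicomplex, multicomplex and other algorithms. The longer arguments come last. Appendix~\ref{appA} contains the classical estimate and a perturbation of it, Appendix~\ref{appB} the calculus of slowly varying inputs, and Appendix~\ref{appC} the proofs of the main theorems.

\section{Hypercomplex gradient operators}\label{sec:grad}

\subsection{Properties of hypercomplex algebras}
Throughout, $\A$ is a real algebra of finite dimension $d\geq1$ with a unit $1$, and $L(x)w=xw$. We fix a Euclidean norm on $\A$ and use the resulting Euclidean norm on $\A^n$ and the operator norms. We write $\rho$ for the spectral radius, $\delta_1,\dots,\delta_n$ for the coordinate vectors of $\A^n$, and $U_{jk}$ for the matrix units. An \emph{involution} is a linear map $\sigma$ with $(xy)^\sigma=y^\sigma x^\sigma$ and $(x^\sigma)^\sigma=x$.

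We need some standard facts about a finite-dimensional associative real algebra $\cC$ with unit; see~\cite{Pierce}. Its radical $\rad\cC$ is its largest nilpotent ideal, and $\rad M_n(\cC)=M_n(\rad\cC)$. Every module over $\cC/\rad\cC$ is a direct sum of simple modules, each of which embeds in $\cC/\rad\cC$. By Wedderburn's principal theorem, $\cC=\cS\oplus\rad\cC$ for some unital subalgebra $\cS$. Finally, if $\cC$ is an algebra of real matrices, then
\begin{equation}\label{dickson}
\rad\cC=\{Z\in\cC:\ \tr(ZZ')=0\text{ for all }Z'\in\cC\}.
\end{equation}

\subsection{Gradient operators and learning rules}
Given an input $\X_\ell\in\A^n$, weights $\W_\ell\in\A^n$ and a desired output $\mathsf D_\ell\in\A$, the error is
\[
\E_\ell=\mathsf D_\ell-\sum_{k=1}^n\X_{\ell,k}\W_{\ell,k}.
\]
Filters with the weights on the left are covered by passing to the opposite algebra.

\begin{definition}[Learning rule]
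A learning rule is a linear map $S:\A\to\End_\R(\A)$. Its LMS algorithm with step size $\mu>0$ is
\begin{equation}\label{rule}
\W_{\ell+1,k}=\W_{\ell,k}+2\mu\,S(\X_{\ell,k})\E_\ell,\qquad k=1,\dots,n.
\end{equation}
The rule is normalized if $S(1)=I$.
\end{definition}

Thus the correction is an arbitrary bilinear function of the input and the error. A normalized rule is the Widrow--Hoff rule whenever the input is real.

\begin{definition}[Gradient operator]
Let $b$ be a nondegenerate symmetric bilinear form on $\A$, let $(u_\alpha)$ be a basis, and let $(u^\alpha)$ be the $b$-dual basis. For a real differentiable function $f$ of $\W=(\sum_\alpha w_{k\alpha}u_\alpha)_{k=1}^n$ we set
\[
(\nabla^bf)_k=\sum_\alpha u^\alpha\frac{\partial f}{\partial w_{k\alpha}}.
\]
\end{definition}

\begin{proposition}\label{gradrule}
The iteration $\W_{\ell+1}=\W_\ell-\mu\nabla^b\,b(\E_\ell,\E_\ell)$ is the LMS algorithm of the normalized rule in which $S(x)$ is the $b$-adjoint of $L(x)$.
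\end{proposition}

\begin{proof}
The gradient is characterized by $df(\mathsf H)=\sum_kb((\nabla^bf)_k,\mathsf H_k)$. For $f=b(\E,\E)$ we have
\[
df(\mathsf H)=-2\sum_kb(\E,\X_k\mathsf H_k)=-2\sum_kb(S(\X_k)\E,\mathsf H_k).\qedhere
\]
\end{proof}

Let $\sigma$ be a conjugation of a multicomplex algebra, and let $b(Z,Z')$ be the coefficient of $1$ in $Z^\sigma Z'$. Then $S(x)=L(x^\sigma)$, and we recover the three algorithms of~\cite{ADV}.

\subsection{Positivity of learning rules}
Let $\cB\subset\End_\R(\A)$ be the associative algebra generated by all $L(x)$ and $S(x)$. Put $J=\rad\cB$, and let $r\geq1$ be the least integer with $J^r=0$. The algebra $\cB/J$ acts on each of the spaces
\[
\A_i=J^i\A/J^{i+1}\A,\qquad 0\leq i<r.
\]

\begin{definition}[Positive rules]
A normalized rule is positive if $\A$ has an inner product in which $S(x)$ is the adjoint of $L(x)$ for all $x$. It is positive modulo the radical if each $\A_i$ has such an inner product.
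\end{definition}

\begin{proposition}\label{criterion}
\begin{enumerate}[\rm(i)]
\item A normalized rule is positive if and only if it is positive modulo the radical and $r=1$.
\item Let $\A$ be associative and $S(x)=L(x^\sigma)$ for an involution $\sigma$. Then $r$ is the nilpotency index of $\rad\A$, and $S$ is positive modulo the radical if and only if the quadratic form
\[
q(x)=\tr L(x^\sigma x)
\]
is positive semidefinite.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $S$ is positive, then $\cB$ is closed under adjoints. For $Z\in J$ the operator $Z^TZ\in J$ is symmetric and nilpotent, so $Z=0$ and $r=1$. When $r=1$ the two definitions coincide.

(ii) Here $\cB=L(\A)\cong\A$. If $S$ is positive modulo the radical, we get $q\geq0$ by computing the trace on $\bigoplus\A_i$. Conversely, let $q\geq0$. The functional $t(x)=\tr L(x)+\tr L(x^\sigma)$ is the trace of the faithful representation $x\mapsto L(x)\oplus L(x^\sigma)^T$. The symmetric form $\langle u,w\rangle=t(u^\sigma w)$ satisfies $\langle u,u\rangle=2q(u)$ and $\langle xu,w\rangle=\langle u,x^\sigma w\rangle$. Its null space is $\rad\A$ by~\eqref{dickson}. So it induces an inner product of the required kind on $\A/\rad\A$, hence on every simple module, and hence on every $\A_i$.
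\end{proof}

\section{Hypercomplex LMS algorithms}\label{sec:LMS}

For $\X\in\A^n$ define $L_\X:\A^n\to\A$, $S_\X:\A\to\A^n$ and $T_\X$ by
\[
L_\X\V=\sum_k\X_k\V_k,\qquad (S_\X e)_k=S(\X_k)e,\qquad T_\X=I-2\mu S_\X L_\X.
\]
If $\mathsf D_\ell=L_{\X_\ell}\W^\circ$, then the weight error $\V_\ell=\W^\circ-\W_\ell$ satisfies
\[
\V_{\ell+1}=T_{\X_\ell}\V_\ell.
\]
For arbitrary $\mathsf D_\ell$, the same recursion governs the difference of two runs on the same data.

The inputs range over a compact neighbourhood $\Omega$ of $0$ in $\A^n$. We set
\[
G_N=\max_{\X_0,\dots,\X_{N-1}\in\Omega}\|T_{\X_{N-1}}\cdots T_{\X_0}\|,
\qquad
\frac1{\mu_c}=\max_{\X\in\Omega}\rho(L_\X S_\X).
\]
Since $T_0=I$, the sequence $G_N$ is nondecreasing and $G_N\geq1$.

\begin{definition}[Excitation and divergence]\label{PE}
A sequence $(\X_\ell)$ in $\Omega$ is persistently exciting if there are $p$ and $C$ such that, for every $\ell$,
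\[
\sum_{i=0}^{p-1}Z_iL_{\X_{\ell+i}}=I
\]
for some $n\times1$ columns $Z_i$ of norm at most $C$ with entries in the algebra generated by the $L(x)$. The algorithm diverges if there are a periodic, persistently exciting sequence in $\Omega$, a vector $\V_0$, and constants $c>0$, $\lambda>1$ such that $\|\V_\ell\|\geq c\lambda^\ell$ for all $\ell$.
\end{definition}

For real, complex, quaternionic and multicomplex inputs, this notion of excitation is the usual one: $\sum_{i<p}L_{\X_{\ell+i}}^TL_{\X_{\ell+i}}\geq\alpha I$ with $\alpha>0$ independent of $\ell$.

\subsection{The general LMS algorithm}
Our main result is the following. It is proved in Appendix~\ref{appC}, as are the other two theorems of this section.

\begin{theorem}[Classification of LMS algorithms]\label{main}
Let $n\geq3$ and let $S$ be a normalized learning rule on $\A$.
\begin{enumerate}[\rm(a)]
\item If $S$ is positive modulo the radical and $0<\mu<\mu_c$, then $\V_\ell\to0$ exponentially for every persistently exciting input. Moreover, there are $c,C>0$, independent of $N$, such that
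\begin{equation}\label{growth}
c\,N^{(r-1)/2}\leq G_N\leq C\,N^{(r-1)/2},\qquad N\geq1.
\end{equation}
\item If $S$ is not positive modulo the radical, the algorithm diverges for every $\mu>0$. In all cases it diverges for $\mu>\mu_c$.
\item The sequence $(\V_\ell)$ is bounded for every input in $\Omega$ and every $\V_0$ if and only if $S$ is positive and $\mu\leq\mu_c$.
\end{enumerate}
\end{theorem}

The necessary condition has a version for rules that are not normalized.

\begin{theorem}[Rules without normalization]\label{general}
Let $n\geq3$ and let $S(1)$ be invertible. Suppose that the algorithm does not diverge for some $\mu>0$. Then each $\A_i$ has an inner product in which $S(x)S(1)^{-1}$ is the adjoint of $L(x)$ for all $x$. In particular, these two operators have the same characteristic polynomial on $\A$.
\end{theorem}

\subsection{The LMS algorithm of an involution}
In a transversal filter the inputs have the form $\X_\ell=(u_\ell,u_{\ell-1},\dots,u_{\ell-n+1})$ for a scalar signal $(u_\ell)$. For rules given by an involution, these inputs already produce the worst behaviour, and two weights suffice.

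\begin{theorem}[Transversal filters]\label{delay}
Let $\A$ be associative, let $S(x)=L(x^\sigma)$ for an involution $\sigma$, and let $n\geq2$. Let $\Omega=\Omega_1^n$, where $\Omega_1$ is a compact neighbourhood of $0$ in $\A$.
\begin{enumerate}[\rm(a)]
\item If $q\geq0$ and $0<\mu<\mu_c$, then~\eqref{growth} holds, and it remains true when the maximum defining $G_N$ is restricted to transversal inputs.
\item If $q$ takes a negative value, or if $\mu>\mu_c$, then $\V_\ell$ grows exponentially for some constant signal in $\Omega_1$ and some $\V_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) fails for $n=1$. On the dual numbers, with $\varepsilon^2=0$ and $\varepsilon^\sigma=-\varepsilon$, the element $x^\sigma x$ is real and nonnegative. Hence $G_N=1$ for $\mu\leq\mu_c$, although $r=2$.
\end{remark}

\section{Bicomplex, multicomplex and other LMS algorithms}\label{sec:ex}

In this section $n\geq3$, unless stated otherwise.

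\subsection{The BLMS and MLMS algorithms}
The algebra $\BC_m$ is generated by commuting units $\bi_1,\dots,\bi_m$ of square $-1$, and $\BC=\BC_2$. It has $2^m-1$ conjugations, each of which changes the signs of a nonempty set of units. The conjugation $*$ changes all the signs.

\begin{corollary}
Let $\Omega$ be the ball of radius $R$ for the standard Euclidean norm of $\BC_m^n$. The rule given by $*$ is positive and has $\mu_c=2^{1-m}R^{-2}$. The rules given by the other $2^m-2$ conjugations, among them the second BLMS algorithm, diverge for every $\mu>0$.
\end{corollary}

\begin{proof}
The operators $L(\bi_k)$ are skew, so $L(x^*)=L(x)^T$. In the idempotent representation $\X=\sum_jx_j\e_j$, with $x_j\in\mathbb C^n$, the eigenvalues of $L_\X S_\X$ are the numbers $\|x_j\|^2$, while $\|\X\|^2=2^{1-m}\sum_j\|x_j\|^2$. This gives $\mu_c$. If $\sigma$ fixes $\bi_k$, then $q(\bi_k)=-d<0$, and we apply Proposition~\ref{criterion} and Theorem~\ref{main}.
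\end{proof}

The second BLMS algorithm also fails on white Gaussian inputs.

\begin{proposition}
Let $n\geq1$, and let all real coordinates of the inputs $\X_\ell\in\BC^n$ be independent standard Gaussian variables. For every $\mu>0$ and $\V_0\neq0$, the second BLMS algorithm satisfies
\[
\liminf_{\ell\to\infty}\ell^{-1}\log\|\V_\ell\|>0\quad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
Write $\X_\ell=x_1\e_1+x_2\e_2$. The vectors $x_1,x_2$ are independent, circular and white Gaussian. By symmetry we may assume that the $\e_1$-component $v$ of the weight error is initially nonzero. It is updated to $v'=v-2\mu(x_1^Tv)\overline{x_2}$. Projecting on $\hat v=v/\|v\|$ gives
\[
\|v'\|\geq|1-2\mu\xi\zeta|\,\|v\|,\qquad \xi=x_1^T\hat v,\quad\zeta=\overline{x_2^T\hat v}.
\]
Given the past, $\xi$ and $\zeta$ are independent circular Gaussian variables with a fixed variance. So the successive pairs $(\xi,\zeta)$ are independent and identically distributed. By Jensen's formula, $\log|1-2\mu\xi\zeta|$ is integrable with mean $\mathbb E\log^+(2\mu|\xi\zeta|)>0$. The strong law of large numbers concludes the proof.
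\end{proof}

\subsection{Hyperbolic, quaternionic and Clifford algorithms}

\begin{example}
Let $\A$ be the Clifford algebra with anticommuting generators $\gamma_k$, where $\gamma_k^2\in\{1,-1,0\}$ and exactly $z$ generators have square $0$. Let $\sigma$ be an involution with $\gamma_k^\sigma=\pm\gamma_k$. The form $q$ is diagonal in the basis of monomials, and its value on a monomial is $d$ times the product of the corresponding numbers $\gamma_k^\sigma\gamma_k$. If one of these numbers is $-1$, the algorithm diverges for every $\mu$. Otherwise $G_N$ has order $N^{z/2}$ for $\mu<\mu_c$, because the radical is generated by the $z$ null generators and $r=z+1$.

In particular, quaternion conjugation gives a positive rule. On the hyperbolic numbers the identity gives a positive rule, and the conjugation $\bk\mapsto-\bk$ gives a divergent one.
\end{example}

\begin{example}
On the dual quaternions $\mathbb H\oplus\varepsilon\mathbb H$, take quaternion conjugation and $\varepsilon^\sigma=\pm\varepsilon$. Then $q(x+\varepsilon y)=8|x|^2$ and $r=2$, so $G_N$ has order $\sqrt N$ for $\mu<\mu_c$. To remove this growth one can use Proposition~\ref{gradrule} with $b$ positive definite, which gives a positive rule on every algebra.
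\end{example}

\begin{example}
The original quaternion algorithm of~\cite{TM} has output $\sum_k\W_k\X_k$ and, up to the scale of $\mu$, the rule
\[
S(x)e=2e\bar x-\bar x\bar e.
\]
Its derivation was corrected in~\cite{BLM}. The operator $S(1)$ fixes $1$ and multiplies pure quaternions by $3$, while $S(\bi)\bj=\bk$ and $S(\bi)\bk=-\bj$. So $S(\bi)S(1)^{-1}$ has eigenvalues of modulus $1/3$, whereas multiplication by $\bi$ is an isometry. By Theorem~\ref{general}, this algorithm diverges for every step size.
\end{example}

\begin{example}\label{hidden}
Let $\A=M_2(\R)$ with the Frobenius norm, let $p$ be the rotation by an angle $\theta\in(0,\pi/4)$, and let $S(x)=L(p^{-1}x^Tp)$. Here $r=1$. If $S$ were positive, taking adjoints twice would give $p^{-2}xp^2=x$ for all $x$, which is false. So the algorithm diverges for every $\mu$.

Nevertheless, for any independent identically distributed inputs with $\mathbb E[L_\X^TL_\X]$ finite and invertible, it converges in the mean for small $\mu$. Indeed, let $P$ be left multiplication by $p$. An eigenvalue $\lambda$ of $\mathbb E[S_\X L_\X]$ with complex eigenvector $v$ satisfies
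\[
\lambda\langle Pv,v\rangle=\mathbb E\langle PL_\X v,L_\X v\rangle.
\]
The right side and $\langle Pv,v\rangle$ are nonzero and have argument in $[-\theta,\theta]$. Hence $\lambda$ has positive real part.
\end{example}

Two cases of the classification of normalized rules remain open here: the exact order of $G_N$ at $\mu=\mu_c$ when $r\geq2$, and filters with two weights outside the setting of Theorem~\ref{delay}.

\appendix

\section{The classical LMS estimate}\label{appA}

Let $a$ be a linear map between Euclidean spaces with $\|a\|^2\leq1/\mu_c$. Expanding the square gives the classical inequality
\begin{equation}\label{energy}
\|v-2\mu a^Tav\|^2\leq\|v\|^2-\kappa\|av\|^2,\qquad\kappa=4\mu(1-\mu/\mu_c).
\end{equation}
When $\kappa>0$, the last term absorbs the first-order effect of perturbing the two factors $a^T$ and $a$ separately.

\begin{lemma}\label{perturb}
Let $0<\mu<\mu_c$, $\|a\|^2\leq1/\mu_c$ and $\|B\|,\|B'\|\leq C_1$. There is $C_2$, depending only on $\mu,\mu_c,C_1$, such that
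\[
\|I-2\mu(a^T+\epsilon B')(a+\epsilon B)\|^2\leq1+C_2\epsilon^2,\qquad0<\epsilon\leq1.
\]
\end{lemma}

\begin{proof}
Call the operator $T$. Let $\|v\|=1$ and $w=v-2\mu a^Tav$. Then $\|w\|\leq1$ and $\|aw\|=\|(I-2\mu aa^T)av\|\leq\|av\|$. Therefore
\begin{align*}
\|Tv\|^2&=\|w\|^2-4\mu\epsilon\big(\langle aw,Bv\rangle+\langle w,B'av\rangle\big)+O(\epsilon^2)\\
&\leq1-\kappa\|av\|^2+8\mu C_1\epsilon\|av\|+O(\epsilon^2).
\end{align*}
Maximizing over the value of $\|av\|$ gives the result.
\end{proof}

\section{The calculus of slowly varying inputs}\label{appB}

In this appendix $n=3$, the operator $S(1)$ is invertible, and $\mu>0$ is arbitrary. We fix a closed ball $\Omega_0\subset\A^3$ of positive radius centred at $0$. An \emph{LMS product} is a finite product of operators $T_\X$ with $\X\in\Omega_0$. It belongs to $M_3(\cB)$.

\subsection*{Convex combinations of LMS products}
A signed permutation matrix $R$ acts isometrically on $\A^3$, and $RT_\X R^{-1}=T_{R\X}$. Let $K_N$ be the convex hull of the operators $R\Phi$, where $R$ is a signed permutation and $\Phi$ is an LMS product of $N$ factors. Then
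\begin{equation}\label{K}
K_N=-K_N,\qquad K_N\subset K_{N+1},\qquad K_NK_M\subset K_{N+M}.
\end{equation}
The largest norm in $K_N$ is the largest norm of an LMS product of $N$ factors.

\begin{lemma}\label{span}
The LMS products span $M_3(\cB)$. Consequently there are $N_0$ and $C_0$ such that $Z\in C_0\|Z\|K_{N_0}$ for all $Z\in M_3(\cB)$.
\end{lemma}

\begin{proof}
The span is a unital algebra. By homogeneity it contains $S_\X L_\X$ for all $\X\in\A^3$, and in particular $S(1)U_{jj}$. Both $I$ and $S(1)^{-1}$ are polynomials in $S(1)$ without constant term, so it contains $U_{jj}$ and $S(1)^{-1}U_{jj}$. Polarizing at the inputs $x\delta_j$ and $\delta_k$, with $j\neq k$, gives
\[
S(x)U_{jk}+S(1)L(x)U_{kj}.
\]
Multiplying by the diagonal elements already found, we obtain $S(x)U_{jk}$ and $L(x)U_{kj}$. Since $L(1)=I$, these generate $M_3(\cB)$. Thus some $K_{N_0}$ spans $M_3(\cB)$. Being convex and symmetric, it is a neighbourhood of $0$ there.
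\end{proof}

\subsection*{Transport along a loop of inputs}
Let $y:[0,1]\to\A^2$ be smooth with $y(0)=y(1)=0$, and put $\X(s)=(1,y(s))$. Assume that $H(s)=L_{\X(s)}S_{\X(s)}$ is invertible for all $s$, which holds when $y$ is small. Define $\tau(s)\in M_3(\cB)$ by
\begin{equation}\label{transport}
\tau'=-S_\X H^{-1}L_{\X'}\,\tau,\qquad\tau(0)=\Pi:=\diag(0,I,I).
\end{equation}
Then $(L_\X\tau)'=0$, so $L_\X\tau=0$. At $s=1$ this says that the first row of $\tau(1)$ vanishes. The first column vanishes too, so
\[
\tau(1)=0\oplus g_y,\qquad g_y\in M_2(\cB).
\]
The fundamental solution of~\eqref{transport} at $s=1$ is invertible and restricts to $g_y$ on the range of $\Pi$. Hence $g_y$ is invertible, and the reversed loop gives $g_y^{-1}$.

Let $\mathcal G$ be the set of all $g_y$ together with the signed $2\times2$ permutation matrices. It is closed under inverses. Let $\Gamma$ be the group that it generates.

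\begin{lemma}\label{adiabatic}
For every $g\in\mathcal G$ there is $C_g\geq0$ such that
\[
0\oplus g\in(1+C_g/m)K_{m+N_0}\qquad\text{for all }m\geq1.
\]
\end{lemma}

\begin{proof}
If $g$ is a signed permutation, then $0\oplus g$ is the average of $I\oplus g$ and $(-I)\oplus g$, so it lies in $K_0$. In particular $\Pi\in K_0$.

Let $g=g_y$. Choose $\lambda>0$ with $\lambda\X(s)\in\Omega_0$ for all $s$, and put
\[
T(s)=T_{\lambda\X(s)},\qquad\omega=\frac{1}{2\mu\lambda^2}\,S_\X H^{-2}L_{\X'}\,\tau.
\]
Then $(T-I)\tau=0$ and $(T-I)\omega=\tau'$. For $h=1/m$ and $Z=\tau+h\omega$ we get $TZ=\tau+h\tau'+h\omega$. By Taylor's formula,
\[
Z(s+h)=T(s)Z(s)+\mathcal R(s),\qquad\|\mathcal R(s)\|\leq Ch^2,
\]
where $\mathcal R(s)\in M_3(\cB)$ and $C$ does not depend on $s$ or $m$. Put $\Phi_k=T((m-1)h)\cdots T(kh)$ and $\Phi_m=I$. These lie in $K_m$, and iteration gives
\[
\tau(1)=\Phi_0\Pi+h\Phi_0\omega(0)-h\omega(1)+\sum_{k=0}^{m-1}\Phi_{k+1}\mathcal R(kh).
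\]
The first term lies in $K_m$. By Lemma~\ref{span} and~\eqref{K}, the next two lie in $C'hK_{m+N_0}$, and each of the last $m$ lies in $C'h^2K_{m+N_0}$. The result follows by convexity.
\end{proof}

Small loops can be computed. Choose smooth real functions $\varphi,\psi$ vanishing at $0$ and $1$ with $\int_0^1\varphi\psi'=1$, so that $\int_0^1\psi\varphi'=-1$. For $x\in\A$ and small $t$ take $y=t(\varphi x,\psi)$. The lower right block $\tilde\tau$ of $\tau$ solves $\tilde\tau'=-S_yH^{-1}L_{y'}\tilde\tau$ with $\tilde\tau(0)=I$, and $H=S(1)+O(t^2)$. Since $\int_0^1\varphi\varphi'=\int_0^1\psi\psi'=0$, we obtain
\begin{equation}\label{curvature}
g_y=I-t^2\Theta(x)+O(t^4),\qquad
\Theta(x)=\begin{pmatrix}0&S(x)S(1)^{-1}\\-L(x)&0\end{pmatrix}.
\end{equation}
The span of $\Gamma$ is a closed subalgebra, so it contains $M_2(\R)$ and all $\Theta(x)$. In particular,
\begin{equation}\label{Gspan}
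\Gamma\text{ spans }M_2(\cB)\text{ when }S\text{ is normalized.}
\end{equation}

\begin{proposition}\label{bounded}
Suppose that every LMS product has spectral radius at most $1$. Then $\Gamma$ is bounded modulo $M_2(J)$, and each $\A_i$ has an inner product in which $S(x)S(1)^{-1}$ is the adjoint of $L(x)$ for all $x$.
\end{proposition}

\begin{proof}
Choose LMS products $\Psi_1,\dots,\Psi_p$ that span $M_3(\cB)$, and put
\[
|Z|=\max_j|\tr(Z\Psi_j)|.
\]
By~\eqref{dickson}, this seminorm induces a norm on $M_3(\cB)/M_3(J)$. The hypothesis gives $|\Phi|\leq3d$ for every LMS product $\Phi$. There are finitely many signed permutations, so $|\cdot|$ is bounded on $\bigcup_NK_N$, say by $M$. For a word $w=g_1\cdots g_k$ in $\mathcal G$, Lemma~\ref{adiabatic} gives
\[
|0\oplus w|\leq M\prod_{j=1}^k(1+C_{g_j}/m).
\]
Letting $m\to\infty$, we get $|0\oplus w|\leq M$. This is the first assertion.

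It follows that $\Gamma$ acts on $\A_i^2$ as a bounded group. Averaging over its compact closure gives an invariant inner product. Since $\Gamma$ contains the signed permutations, this is the orthogonal sum of two copies of one inner product on $\A_i$. By~\eqref{curvature}, $\Theta(x)$ is skew. Testing on $(0,w)$ and $(u,0)$ gives
\[
\langle S(x)S(1)^{-1}w,u\rangle=\langle w,L(x)u\rangle.\qedhere
\]
\end{proof}

\subsection*{Growth of words}
For a set $F$ we write $F^m$ for the set of products of $m$ of its elements.

\begin{lemma}\label{words}
Let $\cC$ be a finite-dimensional associative real algebra with unit, whose radical $\cJ$ has nilpotency index $r$. Let $F$ be a finite set of units with $1\in F=F^{-1}$. Suppose that the group $\Lambda$ generated by $F$ spans $\cC$ and is bounded modulo $\cJ$. Then there is $c>0$ such that
\[
\max_{w\in F^m}\|w\|\geq c\,m^{r-1},\qquad m\geq1.
\]
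\end{lemma}

\begin{proof}
We may assume $r\geq2$. Let $Q_m$ be the convex hull of $\pm F^m$. These sets increase, $Q_mQ_k\subset Q_{m+k}$, and some $Q_{m_0}$ is a neighbourhood of $0$. We claim that for every $j\in\cJ$ there are $c>0$ and an integer $p$ such that
\begin{equation}\label{claim}
Q_{pm}\cap(cmj+\cJ^2)\neq\emptyset\qquad\text{for all }m\geq1.
\end{equation}
This implies the lemma. Indeed, choose $j_1,\dots,j_{r-1}\in\cJ$ with nonzero product and multiply the elements given by~\eqref{claim}. Since $\cJ^r=0$, we get $c'm^{r-1}j_1\cdots j_{r-1}\in Q_{p'm}$ for fixed $c'>0$ and $p'$.

To prove the claim we pass to $\cC/\cJ^2$, so we assume $\cJ^2=0$. Write $\cC=\cS\oplus\cJ$ with $\cS$ a unital subalgebra, and for $g\in\Lambda$ write
\[
g=(1+\beta(g))\,\alpha(g),\qquad\alpha(g)\in\cS,\quad\beta(g)\in\cJ.
\]
Then $\alpha$ is a homomorphism with bounded image. The maps $\Ad(g)y=\alpha(g)y\alpha(g)^{-1}=gyg^{-1}$ form a bounded group on $\cJ$, and we give $\cJ$ an invariant inner product. We have
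\begin{equation}\label{cocycle}
\beta(gh)=\beta(g)+\Ad(g)\beta(h).
\end{equation}

Replacing $\cS$ by $(1+y)\cS(1-y)$, with $y\in\cJ$, replaces $\beta(g)$ by $\beta(g)+\Ad(g)y-y$. We make the choice that minimizes $\sum_{g\in F}\|\beta(g)\|^2$. The normal equations of this least squares problem are
\[
\sum_{g\in F}\big(\Ad(g^{-1})\beta(g)-\beta(g)\big)=0.
\]
Since $\Ad(g^{-1})\beta(g)=-\beta(g^{-1})$ and $F=F^{-1}$, they give $\sum_{g\in F}\beta(g)=0$. By~\eqref{cocycle}, for every $k$,
\begin{equation}\label{harmonic}
\sum_{g_1,\dots,g_k\in F}\beta(g_1\cdots g_k)=0.
\end{equation}

Let $\cV$ be the span of $\beta(\Lambda)$, which is $\Ad$-invariant by~\eqref{cocycle}. Fix $k$ such that $\beta(F^k)$ spans $\cV$. By~\eqref{harmonic} and compactness, there is $c_1>0$ such that
\[
\max_{h\in F^k}\langle\xi,\beta(h)\rangle\geq c_1\qquad\text{for every unit vector }\xi\in\cV.
\]
Given $w\in\Lambda$, we apply this to $\Ad(w^{-1})\xi$ and find $h\in F^k$ with $\langle\xi,\beta(wh)\rangle\geq\langle\xi,\beta(w)\rangle+c_1$. By induction, each unit $\xi\in\cV$ satisfies $\langle\xi,\beta(w)\rangle\geq c_1m$ for some $w\in F^{km}$. By the separation theorem, the convex hull of $\beta(F^{km})$ contains the ball of radius $c_1m$ in $\cV$.

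Since $\alpha$ is bounded, there is a constant $C$ such that
\[
\beta(w)=w\,\alpha(w^{-1})-1\in CQ_{km+m_0}\qquad\text{for all }w\in F^{km}.
\]
So~\eqref{claim} holds for $j\in\cV$. The elements $j$ for which it holds form a subspace, and this subspace is stable under right multiplication by $\cC$. Finally $\Lambda\subset\cS+\cV\cS$ spans $\cC$, so $\cV\cS$ spans $\cJ$. This proves the claim.
\end{proof}

\section{Proofs of the main theorems}\label{appC}

We first note that if some product of operators $T_\X$, $\X\in\Omega$, has spectral radius greater than $1$, then the algorithm diverges. Indeed, append the inputs $\eta\delta_1,\dots,\eta\delta_n$ to the product. For small $\eta>0$ the spectral radius remains greater than $1$, and the periodic repetition of the resulting block is persistently exciting. It then suffices to take $\V_0\neq0$ in the real invariant subspace of a dominant eigenvalue.

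For $n\geq3$ we choose the ball of Appendix~\ref{appB} so that $\Omega_0\times\{0\}\subset\Omega$. An input $(\X,0)$ gives the operator $T_\X\oplus I$, so all elements of $K_N$ have norm at most $G_N$.

\subsection*{Proofs of Theorems~\ref{main} and~\ref{general}}

\begin{proof}[Proof of Theorem~\ref{general}]
If the algorithm does not diverge, every LMS product has spectral radius at most $1$, and Proposition~\ref{bounded} applies. The characteristic polynomial on $\A$ is the product of those on the spaces $\A_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The first assertion of (b) is a case of Theorem~\ref{general}. If $\mu>\mu_c$, then some $S_\X L_\X$ has an eigenvalue $\lambda$ with $\mu|\lambda|>1$. Thus $|1-2\mu\lambda|>1$, and (b) is proved. From now on $S$ is positive modulo the radical.

\smallskip\noindent\emph{The upper bound.}
Choose linear complements to identify $\A$ with the orthogonal sum $\bigoplus_i\A_i$, each summand carrying its given inner product. This changes norms only by constant factors. The elements of $\cB$ are block lower triangular, and taking the block diagonal part is an algebra homomorphism. If $a_\X$ is the diagonal part of $L_\X$, then $a_\X^T$ is that of $S_\X$, and
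\[
\|a_\X\|^2=\rho(a_\X a_\X^T)=\rho(L_\X S_\X)\leq1/\mu_c,\qquad\X\in\Omega.
\]
For $0<\epsilon\leq1$, let $\Delta$ be multiplication by $\epsilon^i$ on $\A_i$, acting on $\A^n$ coordinatewise. Then
\begin{equation}\label{scale}
\Delta L_\X\Delta^{-1}=a_\X+\epsilon B,\qquad\Delta S_\X\Delta^{-1}=a_\X^T+\epsilon B',
\end{equation}
with $B,B'$ bounded uniformly in $\epsilon$ and $\X\in\Omega$. For $\mu<\mu_c$, Lemma~\ref{perturb} gives
\[
G_N\leq C\epsilon^{-(r-1)}(1+C_2\epsilon^2)^{N/2}.
\]
The choice $\epsilon=N^{-1/2}$ proves the upper bound in~\eqref{growth}.

\smallskip\noindent\emph{Convergence.}
Let $\mu<\mu_c$ and fix $p,C$ as in Definition~\ref{PE}. The blocks $(\X_0,\dots,\X_{p-1})\in\Omega^p$ that satisfy its condition form a compact set. Suppose that, for such a block, the product of the contractions $I-2\mu a_{\X_i}^Ta_{\X_i}$ preserves the norm of a vector $v$. By~\eqref{energy}, successively $a_{\X_i}v=0$ for all $i$. The diagonal part of $\sum_iZ_iL_{\X_i}=I$ then gives $v=0$. By compactness, all these products have norm at most some $\theta<1$. By~\eqref{scale},
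\[
\|\Delta T_{\X_{p-1}}\cdots T_{\X_0}\Delta^{-1}\|\leq\theta+O(\epsilon)
\]
uniformly over the blocks. A small fixed $\epsilon$ gives exponential convergence.

\smallskip\noindent\emph{The lower bound.}
Here $\mu>0$ is arbitrary, and we use the original norms. Take $\Omega_0$ so small that $2\mu\|S_\X L_\X\|<1$ on it. Each $T_\X$ with $\X\in\Omega_0$ is then invertible and acts as a contraction on each $\A_i^3$. So all LMS products have spectral radius at most $1$, and $\Gamma$ is bounded modulo $M_2(J)$ by Proposition~\ref{bounded}.

By~\eqref{Gspan} and finite dimensionality, there is a finite set $F\subset\mathcal G$, with $I\in F=F^{-1}$, that generates a group spanning $M_2(\cB)$. The radical $M_2(J)$ has nilpotency index $r$. So Lemma~\ref{words} gives, for each $m$, a word $w\in F^m$ with $\|w\|\geq cm^{r-1}$. With $C=\max_{g\in F}C_g$, Lemma~\ref{adiabatic} gives
\[
0\oplus w\in(1+C/m)^mK_{m(m+N_0)}.
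\]
Therefore $G_{m(m+N_0)}\geq ce^{-C}m^{r-1}$. Since $G_N$ is nondecreasing, the lower bound in~\eqref{growth} follows. This completes (a).

\smallskip\noindent\emph{Part} (c).
If $S$ is positive and $\mu\leq\mu_c$, then all $T_\X$ are contractions for one inner product, by~\eqref{energy}. Conversely, suppose that all trajectories are bounded. By (b), $S$ is positive modulo the radical and $\mu\leq\mu_c$. Assume $r\geq2$. The previous step shows that the LMS products are invertible and form an unbounded set. Since $\|\Psi\Phi\|\geq\|\Psi\|/\|\Phi^{-1}\|$, every LMS product $\Phi$ can be continued to one of arbitrarily large norm. Repeating this gives a single input sequence with unbounded products, so some basis vector $\V_0$ has an unbounded trajectory. This contradiction shows that $r=1$, and $S$ is positive by Proposition~\ref{criterion}.
\end{proof}

\subsection*{Proof of Theorem~\ref{delay}}

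\begin{proof}
Suppose that $q(x)<0$. After scaling, $x\in\Omega_1$. The operator $L(x)L(x^\sigma)$ has negative trace, so it has an eigenvalue $\lambda$ with negative real part. For $\X=(x,\dots,x)$, the operator $T_\X$ has the eigenvalue $1-2\mu n\lambda$, of modulus greater than $1$.

Now let $q\geq0$, so that $S$ is positive modulo the radical. Writing $a(x)$ for the diagonal part of $L(x)$, we have
\[
\rho(L_\X S_\X)=\Big\|\sum_ka(\X_k)a(\X_k)^T\Big\|\leq n\max_{x\in\Omega_1}\|a(x)\|^2,
\]
with equality at some $\X=(x,\dots,x)$. For $\mu>\mu_c$ this input has $\rho(T_\X)>1$. This proves (b).

The proof of the upper bound in~\eqref{growth} did not use $n\geq3$. For the lower bound we may assume $r\geq2$, and we identify $\cB$ with $\A$. Fix $\eta>0$ with $[0,\eta]\subset\Omega_1$ and $2\mu\eta^2\leq1/2$. Put $s=\eta/\sqrt N$ and $\theta=1-2\mu s^2$, so that $1/2\leq\theta^N\leq1$.

For $j\in J\cap\Omega_1$, consider the signal block $u_0,\dots,u_{2n-2}$ with $u_0=s$, $u_{n-1}=j$ and all other terms zero. When preceded by $n-1$ zeros, it produces the inputs
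\[
s\delta_1,\ \dots,\ s\delta_{n-1},\quad j\delta_1+s\delta_n,\quad j\delta_2,\ \dots,\ j\delta_n.
\]
The block ends with $n-1$ zeros, so such blocks can be concatenated freely. Since $J^\sigma=J$, the product over one block is congruent modulo $M_n(J^2)$ to
\[
\theta I-2\mu s\,Y(j),\qquad Y(j)=j^\sigma U_{1n}+\theta jU_{n1}.
\]
Hence the product $\Phi(j)$ over $N$ copies of the block satisfies
\[
\Phi(j)-\theta^NI\equiv-2\mu\eta\sqrt N\,\theta^{N-1}Y(j)\pmod{M_n(J^2)}.
\]

Choose $j_1,\dots,j_{r-1}\in J\cap\Omega_1$ such that the alternating product $j_1^\sigma j_2j_3^\sigma\cdots$ of $r-1$ factors is nonzero. Since $J^r=0$,
\[
\prod_{i=1}^{r-1}\big(\Phi(j_i)-\theta^NI\big)=\big(-2\mu\eta\sqrt N\,\theta^{N-1}\big)^{r-1}\,Y(j_1)\cdots Y(j_{r-1}).
\]
The first row of $Y(j_1)\cdots Y(j_{r-1})$ contains the alternating product multiplied by $\theta^{\lfloor(r-1)/2\rfloor}$. So the right side has norm at least $cN^{(r-1)/2}$. The left side expands into $2^{r-1}$ products along transversal inputs, with coefficients of modulus at most $1$. Each has length at most $(r-1)(2n-1)N$, and one of them has norm at least $2^{1-r}cN^{(r-1)/2}$. Padding its signal with zeros gives the lower bound for every length.
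\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} F.~G. Almeida Neto and V.~H. Nascimento, \emph{Low-complexity quaternion adaptive filters}, arXiv:1410.2854.

\bibitem{ADV} D.~Alpay, K.~Diki and M.~Vajiac, \emph{Two bicomplex and one multicomplex least mean square algorithms}, arXiv:2209.11899.

\bibitem{AJ} B.~D.~O. Anderson and C.~R. Johnson, Jr., \emph{Exponential convergence of adaptive identification and control algorithms}, Automatica \textbf{18} (1982), 1--13.

\bibitem{AFGG} J.~E. Avron, M.~Fraas, G.~M. Graf and P.~Grech, \emph{Adiabatic theorems for generators of contracting evolutions}, Comm. Math. Phys. \textbf{314} (2012), 163--191.

\bibitem{BLM} Q.~Barth\'elemy, A.~Larue and J.~I. Mars, \emph{About QLMS derivations}, IEEE Signal Process. Lett. \textbf{21} (2014), 240--243.

\bibitem{GZ} N.~Guglielmi and M.~Zennaro, \emph{On the asymptotic properties of a family of matrices}, Linear Algebra Appl. \textbf{322} (2001), 169--192.

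\bibitem{Hitzer} E.~Hitzer, \emph{Algebraic foundations of split hypercomplex nonlinear adaptive filtering}, arXiv:1306.1676.

\bibitem{IMN} S.~Ivanov, D.~Mamaev and A.~Nordskova, \emph{Local Blaschke--Kakutani ellipsoid characterization and Banach's isometric subspaces problem}, arXiv:2311.12231.

\bibitem{JM} C.~Jahanchahi and D.~P. Mandic, \emph{A unifying approach to quaternion adaptive filtering: addressing the gradient and convergence}, arXiv:1310.5612.

\bibitem{Kato} T.~Kato, \emph{On the adiabatic theorem of quantum mechanics}, J. Phys. Soc. Japan \textbf{5} (1950), 435--439.

\bibitem{LL} W.~B. Lopes and C.~G. Lopes, \emph{Geometric-algebra adaptive filters}, arXiv:1608.03450.

\bibitem{OCSU} F.~Ortolani, D.~Comminiello, M.~Scarpiniti and A.~Uncini, \emph{On 4-dimensional hypercomplex algebras in adaptive signal processing}, Smart Innovation, Systems and Technologies, Springer.

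\bibitem{Pierce} R.~S. Pierce, \emph{Associative Algebras}, Graduate Texts in Mathematics 88, Springer, 1982.

\bibitem{PJ} V.~Yu. Protasov and R.~M. Jungers, \emph{Resonance and marginal instability of switching systems}, Nonlinear Anal. Hybrid Syst. \textbf{17} (2015), 81--93.

\bibitem{TM} C.~Cheong Took and D.~P. Mandic, \emph{The quaternion LMS algorithm for adaptive filtering of hypercomplex processes}, IEEE Trans. Signal Process. \textbf{57} (2009), 1316--1327.

\bibitem{VM} J.~Varney and I.~D. Morris, \emph{On marginal growth rates of matrix products}, arXiv:2209.00449.

\bibitem{WH} B.~Widrow and M.~E. Hoff, \emph{Adaptive switching circuits}, IRE WESCON Convention Record, Part 4 (1960), 96--104.

\bibitem{WMcB} B.~Widrow, J.~McCool and M.~Ball, \emph{The complex LMS algorithm}, Proc. IEEE \textbf{63} (1975), 719--720.

\end{thebibliography}

\end{document}
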